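# Optimal Cooperative Controllers for Dynamically Decoupled Agents that Broadcast a Limited Number of Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative LQG control of stable, dynamically decoupled agents with output feedback, where agent $j$ may broadcast only $k_j$ noiseless scalar signals over a transitively closed graph. Optimizing over linear time-invariant controllers and message filters of arbitrary finite order, we show that an optimum exists and give its agent-level state-space realization. It comes from one semidefinite program with a single rank constraint per agent. Computing the optimal cost to exponentially fine accuracy is NP-hard, even for two agents and one signal. However, a logarithmic factor more signals makes near-optimal design convex: if listeners mix the messages with a constant Gaussian matrix drawn independently of the plant, then in expectation the cost of limited communication is within a factor $1+\varepsilon$ of its optimum for the original budgets, up to a small additive term. The factor depends on the accuracy and the conditioning of the cost, but on no dimension, and its logarithmic dependence on the additive accuracy is necessary for this architecture.

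## 1 Introduction

Consider $N$ agents that do not interact physically but share an objective, such as vehicles flying in formation. Agent $i$ obeys

$$\dot x_i=A_{ii}x_i+B_{1_{ii}}w_i+B_{2_{ii}}u_i,\qquad y_i=C_{2_{ii}}x_i+D_{21_{ii}}w_i,\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$, and independent standard white noises $w_i$. In terms of the stacked vectors $x$ and $u$, the common cost is

$$\mathcal J=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\|C_1x+D_{12}u\|^2\,dt.\tag{2}$$

When information flows freely along a directed acyclic graph, Kim and Lall [1] found the optimal controller. Kashyap and Lessard [2] turned it into a prescription for what each agent computes and transmits. In that prescription, an agent sends a state and an input for each of its descendants.

We reverse the question. Suppose agent $j$ can send only $k_j$ scalar signals. What should they be, and how should the network use them? The sender may filter its data arbitrarily, and its own input can compensate for what it leaves unsaid. The problem is therefore both infinite-dimensional and nonconvex.

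**Contributions.** Our results concern stable agents, a transitively closed broadcast graph, and linear time-invariant (LTI) protocols.

- We solve the problem for all budgets $k_1,\dots,k_N$. An optimal protocol exists, has bounded order, and is given explicitly by the solutions of finite-dimensional programs (Theorem 1).
- Computing the optimal cost to a prescribed number of digits is NP-hard (Theorem 2).
- With logarithmically more signals, a constant random mixing matrix reduces near-optimal design to a convex $\mathcal H_2$ problem (Theorem 4). The key is Theorem 3, which shows that a constant, plant-independent Gaussian matrix can compress a transfer matrix causally, with dimension-free error bounds. The logarithm cannot be removed from this architecture (Proposition 1).

**Literature review.** Without budgets, the problem is partially nested [3] and quadratically invariant [4]. Explicit solutions are known for state feedback on posets [5], for two players [6], and for decoupled agents with or without delays [1, 2, 7]. None of them limits the number of signals.

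In [8], a rank-one coordination term emerges from the symmetry of the agents. The closest works that seek few messages are [9] and [10]. They identify the number of messages with a controller rank over a finite horizon, and then relax the rank. We are not aware of an earlier exact solution or performance guarantee for the infinite-horizon problem with prescribed ranks.

Our covariance variables resemble those used for centralized LQG control with an information-rate constraint [11]. Our split into public and private states is in the spirit of the common-information approach [12]. For constant matrices, Theorem 3 corresponds to the guarantees for randomized low-rank approximation in [13, 14]. Its benchmark is the error of Brillinger's dynamic principal components [15], which use noncausal filters; see [16] for a one-sided method.

Section 2 states the problem and Section 3 the results. Section 4 interprets the optimal controller, Section 5 gives its agent-level implementation, and Section 6 concludes. The longer proofs are in the appendices.

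## 2 Preliminaries

**Notation.** $\mathcal{RH}_\infty$ denotes the stable proper real-rational matrices, and $\mathcal{RH}_2$ the strictly proper ones among them. The rank of a transfer matrix is its normal rank. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the operator, Frobenius and $\mathcal H_2$ norms, $M^+$ for the pseudoinverse, and $\mathbf e_i$ for unit vectors. For $\mathcal T\in\mathcal{RH}_2$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

$$\tau_k(\mathcal T)=\frac1{2\pi}\int_{-\infty}^\infty\sum_{i>k}\sigma_i\big(\mathcal T(\mathrm i\omega)\big)^2\,d\omega .$$

By the Eckart–Young theorem, $\tau_k(\mathcal T)\le\|\mathcal T-\mathcal F\|_2^2$ whenever $\operatorname{rank}\mathcal F\le k$.

As in [2], $\underline j$ and $\bar j$ are the descendants and ancestors of node $j$, both including $j$. These sets also index blocks of matrices. The aggregated matrices $A,B_1,B_2,C_2,D_{21}$ are block diagonal, while $C_1$ and $D_{12}$ are arbitrary.

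**Problem statement.** Fix budgets $\mathbf k=(k_1,\dots,k_N)$. A *protocol* gives each agent $i$ a finite-dimensional proper LTI system

$$\big(y_i,\ (v_j)_{j\in\bar i\setminus\{i\}}\big)\ \longmapsto\ (u_i,v_i),\qquad v_i(t)\in\mathbb R^{k_i}.$$

The message $v_i$ is heard by all descendants of $i$. A protocol is *admissible* if the closed loop is well posed and internally stable and $\mathcal J<\infty$. Let $\mathcal J_\star(\mathbf k)$ be the infimum of $\mathcal J$ over admissible protocols of all orders.

**Assumption 1 (Information structure).** The directed graph is transitively closed. Cycles are allowed, so all-to-all broadcasting is included.

**Assumption 2 (System).** The matrix $A$ is Hurwitz. At every $s\in\mathrm i\mathbb R\cup\{\infty\}$, the matrix $C_1(sI-A)^{-1}B_2+D_{12}$ has full column rank, and each $C_{2_{ii}}(sI-A_{ii})^{-1}B_{1_{ii}}+D_{21_{ii}}$ has full row rank.

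**Riccati equations.** Write $(X,F)=\operatorname{ric}(A,B,C,D)$ for the stabilizing solution of

$$A^{\mathsf T}X+XA+C^{\mathsf T}C=F^{\mathsf T}D^{\mathsf T}DF,\qquad F=-(D^{\mathsf T}D)^{-1}(B^{\mathsf T}X+D^{\mathsf T}C).$$

All solutions used below exist under Assumption 2 [17]. Let $(Y^i,L^{i\mathsf T})=\operatorname{ric}(A_{ii}^{\mathsf T},C_{2_{ii}}^{\mathsf T},B_{1_{ii}}^{\mathsf T},D_{21_{ii}}^{\mathsf T})$ and $V_i=D_{21_{ii}}D_{21_{ii}}^{\mathsf T}$. The local Kalman filter and its normalized innovation are

$$\dot{\hat x}_i=A_{ii}\hat x_i+B_{2_{ii}}u_i-L^iV_i^{1/2}e_i,\qquad e_i=V_i^{-1/2}(y_i-C_{2_{ii}}\hat x_i).\tag{3}$$

For each agent $j$, define

$$(A^j,B^j,C^j,D^j)=\big(A_{\underline{jj}},\,B_{2_{\underline{jj}}},\,C_{1_{:\underline j}},\,D_{12_{:\underline j}}\big),\qquad (X^j,F^j)=\operatorname{ric}(A^j,B^j,C^j,D^j).$$

Let $\Gamma^j$ be the block column with $-L^jV_j^{1/2}$ in block $j$ and zeros in the other blocks of $\underline j$. Let $E^j$ embed $u_j$ into $u_{\underline j}$. Set

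$$\mathcal U^j=C^j(sI-A^j)^{-1}B^j+D^j,\qquad \mathcal Q_\star^j=F^j(sI-A^j-B^jF^j)^{-1}\Gamma^j .$$

Subscripts $o$ and $d$ denote the parts of $u_{\underline j}$ that belong to agent $j$ itself and to its other descendants. Thus $\mathcal U^j=[\,\mathcal U^j_o\ \ \mathcal U^j_d\,]$ after reordering. We drop the superscript $j$ when a single agent is under discussion.

## 3 Main Results

We start from the separation by agents used in [1], and add the effect of the budgets.

**Lemma 1.** *Suppose Assumptions 1–2 hold. Under an admissible protocol, $e_j$ affects only $u_{\underline j}$, through some $\mathcal Q^j\in\mathcal{RH}_2$ with $\operatorname{rank}\mathcal Q^j_d\le k_j$. Every such family $(\mathcal Q^j)$ is produced by an admissible protocol. Its cost is*

$$\mathcal J=\mathcal J_\infty+\sum_j\big\|\mathcal U^j(\mathcal Q^j-\mathcal Q^j_\star)\big\|_2^2,$$

*where $\mathcal J_\infty=\operatorname{tr}\big(C_1\operatorname{blkdiag}(Y^i)C_1^{\mathsf T}\big)+\sum_j\operatorname{tr}(\Gamma^{j\mathsf T}X^j\Gamma^j)$ is the optimal cost without budgets.*

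*Proof.* See Appendix A. ∎

For agent $j$ and a budget $k$, consider the following program in $G\in\mathbb R^{n_{\underline j}\times k}$ and $\Sigma$:

$$\begin{aligned}\Delta_j(k)=\min\quad&\operatorname{tr}\Big(D\begin{bmatrix}-F&E\end{bmatrix}\Sigma\begin{bmatrix}-F&E\end{bmatrix}^{\mathsf T}D^{\mathsf T}\Big)\\ \text{subject to}\quad&\Sigma=\begin{bmatrix}P&Z^{\mathsf T}\\Z&\Psi\end{bmatrix}\succeq0,\\&AP+PA^{\mathsf T}+BEZ+(BEZ)^{\mathsf T}+\Gamma\Gamma^{\mathsf T}=GG^{\mathsf T}.\end{aligned}\tag{4}$$

Since $GG^{\mathsf T}$ ranges over the positive semidefinite matrices of rank at most $k$, this is a semidefinite program with one rank constraint.

**Theorem 1.** *Suppose Assumptions 1–2 hold. The minimum in (4) is attained, and*

$$\mathcal J_\star(\mathbf k)=\mathcal J_\infty+\sum_{j=1}^N\Delta_j(k_j).$$

*Given a minimizer for agent $j$ with $k=k_j$, let $\Pi=I-PP^+$ and*

$$K=ZP^+,\qquad\Theta=G^{\mathsf T}\Pi(\Gamma^{\mathsf T}\Pi)^+,\qquad H=(G^{\mathsf T}-\Theta\Gamma^{\mathsf T})P^+ .$$

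*The following message $v_j$ and response of $u_{\underline j}$ to $e_j$ are optimal:*

$$\begin{aligned}\dot\zeta&=(A+BEK)\zeta+\Gamma e_j-Gv_j,&\qquad v_j&=H\zeta+\Theta e_j,\\ \dot\eta&=(A+BF)\eta+Gv_j,& u_{\underline j}&=F\eta+EK\zeta .\end{aligned}\tag{5}$$

*Here $\zeta$ is restricted to its reachable subspace, on which its dynamics are stable.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under Assumptions 1–2, $\mathcal J_\star(\mathbf k)=\mathcal J_\infty$ if and only if $k_j\ge\operatorname{rank}\mathcal Q^j_{\star d}$ for every $j$.*

*Proof.* The optimum is attained and $\mathcal U^j$ is injective, so Lemma 1 applies. ∎

Below this threshold, the nonconvexity of (4) is essential unless P = NP.

**Theorem 2.** *Given a plant with rational entries that satisfies Assumptions 1–2, and an integer $\ell$ written in unary, computing $\mathcal J_\star(\mathbf k)$ to within $2^{-\ell}$ is NP-hard under Turing reductions. This holds for two agents with $k_1=1$.*

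*Proof.* See Appendix B. ∎

We next show that the difficulty disappears if the budgets may be exceeded by a logarithmic factor. The tool is a statement about a single transfer matrix.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $\mathcal T\in\mathcal{RH}_2$ have $p$ columns, and let $k\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\frac12$. If $\Xi\in\mathbb R^{p\times r}$ has independent standard Gaussian entries and $r\ge(2/\varepsilon)^c\,k\log(1/\delta)$, then*

$$\mathbb E\inf_{\mathcal Y\in\mathcal{RH}_2}\|\mathcal T-\mathcal T\,\Xi\,\mathcal Y\|_2^2\le(1+\varepsilon)\,\tau_k(\mathcal T)+\delta\|\mathcal T\|_2^2 .$$

*Proof.* See Appendix C. ∎

The same constant matrix $\Xi$ serves all frequencies. The bound involves neither the size, the order, nor the stability margin of $\mathcal T$. The constant $c$ given by our proof is large.

For a fixed $\Xi\in\mathbb R^{p_j\times r}$, define

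$$\Delta^\Xi_j=\inf\big\{\|\mathcal U(\mathcal Q-\mathcal Q_\star)\|_2^2\ :\ \mathcal Q_d=\mathcal Q_{\star d}\,\Xi\,\mathcal Y,\ \ \mathcal Q_o,\mathcal Y\in\mathcal{RH}_2\big\}.\tag{6}$$

This is a convex model-matching problem without structural constraints. Every feasible point can be implemented with $r$ signals. Let $\kappa_j$ be the supremum over $\omega$ of the squared condition number of $\mathcal U^j(\mathrm i\omega)$.

**Theorem 4.** *Suppose Assumptions 1–2 hold, and let $\varepsilon,\delta\in(0,1]$. Let $\Xi^j\in\mathbb R^{p_j\times r_j}$ be standard Gaussian, with $r_j\ge(2/\varepsilon)^c\,k_j\log(4\kappa_j/\delta)$. Then*

$$\mathbb E\sum_j\Delta_j^{\Xi^j}\le(1+\varepsilon)\big(\mathcal J_\star(\mathbf k)-\mathcal J_\infty\big)+\delta\big(\mathcal J_\star(\mathbf 0)-\mathcal J_\infty\big).$$

*Proof.* Fix an agent. The cases $k=0$ and $\underline j=\{j\}$ are trivial. Otherwise, let $\mathcal Q'$ be optimal for budget $k$, and put

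$$\mathcal T=\mathcal U_d\mathcal Q_{\star d}+\mathcal U_o(\mathcal Q_{\star o}-\mathcal Q'_o).$$

Then $\mathcal T-\mathcal U_d\mathcal Q'_d=\mathcal U(\mathcal Q_\star-\mathcal Q')$, so $\tau_k(\mathcal T)\le\Delta(k)$.

For every $\mathcal R$, both $\|\mathcal U_o\mathcal R_o\|_2^2$ and $\|\mathcal U_d\mathcal R_d\|_2^2$ are at most $\kappa\|\mathcal U\mathcal R\|_2^2$. Apply this to the errors of the optimal solutions for budgets $0$ and $k$. We obtain

$$\|\mathcal T\|_2\le\sqrt{\kappa\Delta(0)}+\sqrt{\kappa\Delta(k)}\le2\sqrt{\kappa\Delta(0)}.$$

Given $\mathcal Y$, choose $\mathcal Q_o=\mathcal Q'_o+(\mathcal Q_{\star o}-\mathcal Q'_o)\Xi\mathcal Y$ in (6). Then $\mathcal U(\mathcal Q_\star-\mathcal Q)=\mathcal T-\mathcal T\Xi\mathcal Y$. Theorem 3, with $\delta/(4\kappa)$ in place of $\delta$, gives $\mathbb E\Delta^\Xi\le(1+\varepsilon)\Delta(k)+\delta\Delta(0)$. Now sum over the agents. ∎

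**Remark 1.** The matrix $\mathcal T$ in this proof depends on the optimal protocol, which is hard to find. The argument works because $\Xi$ is chosen without knowing $\mathcal T$.

**Proposition 1.** *For every $k\ge1$ and $0<\delta\le1/64$, there is a two-agent plant satisfying Assumptions 1–2, with $\kappa_1=1$, such that*

$$\Delta_1^\Xi>2\Delta_1(k)+\delta\Delta_1(0)$$

*for every real matrix $\Xi$ with at most $\frac k2\lfloor\log_{64}(1/\delta)\rfloor$ columns.*

*Proof.* See Appendix B. ∎

## 4 Interpreting the optimal controller

**State interpretation.** In (5), the sum $\eta+\zeta$ is the response of $\hat x_{\underline j}$ to agent $j$'s innovation. The *public* part $\eta$ is driven by the message alone, so every listener can reproduce it. The *private* part $\zeta$ is, informally, what agent $j$ has not yet announced.

The public part is regulated by the gain $F^j$ of the unconstrained problem, whatever the budget. Only agent $j$ can act on the private part, and its gain $K$ is designed jointly with the message. The equality in (4) is a variance balance: $\Gamma\Gamma^{\mathsf T}$ enters the private state, and the message transfers $GG^{\mathsf T}$ to the public one.

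**A tracking example.** Let $\mathcal T=C_0(sI-A_0)^{-1}B_0$ with $A_0$ Hurwitz. Take the graph $1\to2$ and

$$\dot x_1=A_0x_1+B_0w_1,\qquad\dot x_2=-x_2,\qquad y_i=w_i,\qquad C_1x+D_{12}u=\begin{bmatrix}u_1\\u_2-C_0x_1\end{bmatrix}.\tag{7}$$

Then $\mathcal J_\infty=0$, $\mathcal U^1=I$, $\mathcal Q^1_{\star o}=0$ and $\mathcal Q^1_{\star d}=\mathcal T$. The $x_2$ block of $P$ must vanish, and (4) reduces to

$$\Delta_1(k)=\min\big\{\operatorname{tr}(C_0PC_0^{\mathsf T})\ :\ P\succeq0,\ A_0P+PA_0^{\mathsf T}+B_0B_0^{\mathsf T}=GG^{\mathsf T}\big\}.\tag{8}$$

Suppose $A_0=-\operatorname{diag}(a_i)$, $B_0=I$, and $G=g$ is a single column. Then

$$P_{il}=\frac{I_{il}-g_ig_l}{a_i+a_l},\qquad P\succeq0\iff[c_{il}\,g_ig_l]\preceq I,\qquad c_{il}=\frac{2\sqrt{a_ia_l}}{a_i+a_l}.\tag{9}$$

For two modes of unit variance, that is $C_0=\operatorname{diag}(\sqrt{2a_i})$, this gives $\Delta_1(1)=2c_{12}/(1+c_{12})$. Sending one mode and discarding the other costs $1$. If $a_2=100a_1$, the optimum is $40/121$, because one signal can carry most of both a slow and a fast mode.

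## 5 Agent-level implementation

To implement Theorem 1, agent $i$ runs its Kalman filter (3), its private state $\zeta_i$, and a copy of $\eta_j$ for each $j\in\bar i$:

$$\begin{aligned}\dot\zeta_i&=(A^i+B^iE^iK^i)\zeta_i+\Gamma^ie_i-G^iv_i,&\qquad v_i&=H^i\zeta_i+\Theta^ie_i,\\ \dot\eta_j&=(A^j+B^jF^j)\eta_j+G^jv_j\quad(j\in\bar i),& u_i&=K^i\zeta_i+\sum_{j\in\bar i}(F^j\eta_j)_i .\end{aligned}$$

It needs at most $n_i+n_{\underline i}+\sum_{j\in\bar i}n_{\underline j}$ states, regardless of the budgets. The closed loop is a cascade of stable systems: estimation errors, private states, public states, and local estimates.

**Implementation with random mixing.** For Theorem 4, the listeners of agent $j$ use the same public state equation, with $G^j=\Gamma^j\Xi^j$. Solving (6) is then an LQR problem in the state $(\hat x_{\underline j},\eta_j)$, with inputs $u_j$ and $v_j$ and no penalty on $v_j$. Adding a penalty $\mu\|v_j\|^2$ makes it a standard problem, solved by one Riccati equation of size $2n_{\underline j}$. The resulting excess cost tends to $\Delta_j^{\Xi^j}$ as $\mu\downarrow0$.

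## 6 Conclusions

For stable decoupled agents that broadcast a limited number of signals, we found the optimal LTI protocol and showed that its cost is NP-hard to compute to high accuracy. We also showed that constant random mixing makes near-optimal design convex, at the price of logarithmically more signals.

Our results do not cover time-varying or nonlinear coding, which can multiplex several signals onto one wire. They also do not cover graphs on which messages must be relayed through other agents' budgets. The best dependence on $\varepsilon$ in Theorems 3 and 4 remains open.

## A Proofs of Lemma 1 and Theorem 1

We use the following factorization. Every $\mathcal Q_d\in\mathcal{RH}_2$ of rank $\rho$ can be written as

$$\mathcal Q_d=\mathcal D\mathcal E,\qquad\mathcal D\in\mathcal{RH}_2,\qquad\mathcal E\in\mathcal{RH}_\infty\ \text{with $\rho$ rows},\qquad\mathcal E\mathcal E^*=I.\tag{10}$$

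Indeed, the Smith form over $\mathcal{RH}_\infty$ gives a right factor consisting of $\rho$ rows of a unimodular matrix. Spectral factorization normalizes this factor.

**Proof of Lemma 1.** The error $x-\hat x$ does not depend on $u$. The innovation $e$ is unit white noise, and its past is uncorrelated with the present error. By (3), the controllers see a plant with matrices $(A,B_2,C_2)$ driven by $e$. Hence $u=\mathcal Qe$ with $\mathcal Q$ stable. Finite cost forces $\mathcal Q$ to be strictly proper, since $D_{12}$ is injective.

Eliminate the local loops, which is possible because the plants are strictly proper. This gives

$$v=\mathcal Av+\mathcal Be,\qquad u=\mathcal A'v+\mathcal B'e,$$

where $\mathcal B,\mathcal B'$ are block diagonal and $\mathcal A,\mathcal A'$ conform to the graph. Well-posedness makes $I-\mathcal A$ invertible. By transitivity and the Cayley–Hamilton theorem, its inverse also conforms to the graph. Thus $e_j$ affects only $u_{\underline j}$. It reaches the other agents only through $\mathcal B_{jj}$, which has $k_j$ rows, so $\operatorname{rank}\mathcal Q_d^j\le k_j$.

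Conversely, given (10), agent $j$ applies $\mathcal Q_o$ to $e_j$ and broadcasts $\mathcal Ee_j$. Each listener applies its rows of $\mathcal D$. This is a cascade of stable systems, so it is admissible.

The cost splits into the estimation error term and one term per innovation. Put $\mathcal X=(sI-A)^{-1}(B\mathcal Q+\Gamma)$ for agent $j$. Completing the square shows that its term equals

$$\|C\mathcal X+D\mathcal Q\|_2^2=\operatorname{tr}(\Gamma^{\mathsf T}X\Gamma)+\|D(\mathcal Q-F\mathcal X)\|_2^2 .$$

This quadratic in $\mathcal Q$ is minimized over $\mathcal{RH}_2$ by $\mathcal Q_\star$. By the projection theorem,

$$\|D(\mathcal Q-F\mathcal X)\|_2^2=\|\mathcal U(\mathcal Q-\mathcal Q_\star)\|_2^2.\qquad∎\tag{11}$$

**Proof of Theorem 1.** By Lemma 1, it suffices to minimize (11) for one agent subject to $\operatorname{rank}\mathcal Q_d\le k$. Write $\langle\mathcal M,\mathcal N\rangle=\frac1{2\pi}\int\mathcal M\mathcal N^*d\omega$ and $\langle\mathcal M\rangle=\langle\mathcal M,\mathcal M\rangle$.

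*Lower bound.* Let $\mathcal E$ be as in (10), and let $\mathcal M=\begin{bmatrix}\mathcal X\\\mathcal Q\end{bmatrix}$. Split $\mathcal M\mathcal E^*=\hat{\mathcal M}+\mathcal M_-$ into its stable and antistable strictly proper parts, and put $\tilde{\mathcal M}=\mathcal M-\hat{\mathcal M}\mathcal E$. Then $\tilde{\mathcal M}\mathcal E^*=\mathcal M_-$, so $\langle\tilde{\mathcal M},\hat{\mathcal M}\mathcal E\rangle=0$ and

$$\langle\mathcal M\rangle=\langle\hat{\mathcal M}\rangle+\langle\tilde{\mathcal M}\rangle.\tag{12}$$

Since $\mathcal Q_d\mathcal E^*=\mathcal D$ is stable, $\tilde{\mathcal Q}_d=0$. Thus $\tilde{\mathcal Q}=E\tilde{\mathcal Q}_o$.

Multiplying $(sI-A)\mathcal X-B\mathcal Q=\Gamma$ by $\mathcal E^*$ gives

$$(sI-A)\hat{\mathcal X}-B\hat{\mathcal Q}=\Gamma\mathcal E^*-(sI-A)\mathcal X_-+B\mathcal Q_- .$$

Both sides are proper. The left side is stable and the right side antistable, so both equal a real constant $G$. Pad $G$ with zeros to $k$ columns.

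Integrating the derivative of $x(t)x(t)^{\mathsf T}$ along the impulse response of $\mathcal X$ gives

$$A\langle\mathcal X\rangle+\langle\mathcal X\rangle A^{\mathsf T}+B\langle\mathcal Q,\mathcal X\rangle+\langle\mathcal X,\mathcal Q\rangle B^{\mathsf T}+\Gamma\Gamma^{\mathsf T}=0 .$$

The same identity holds for $(\hat{\mathcal X},\hat{\mathcal Q},G)$. Subtract the two and use (12). We find that

$$\Sigma=\Big\langle\begin{bmatrix}\tilde{\mathcal X}\\\tilde{\mathcal Q}_o\end{bmatrix}\Big\rangle$$

and $G$ are feasible in (4). By (12) again, their objective value is at most (11).

*Attainment.* The feasible set of (4) is closed. It contains the point with $G=0$, $Z=0$, $\Psi=0$ and $P$ the controllability Gramian of $(A,\Gamma)$.

Let $\Omega=[-F\ \ E]\,\Sigma\,[-F\ \ E]^{\mathsf T}$ and $\Upsilon=EZ-FP$. On a sublevel set, $\operatorname{tr}\Omega$ is bounded because $D$ is injective. Also $\|\Upsilon\|_F^2\le\operatorname{tr}\Omega\operatorname{tr}P$ by Cauchy–Schwarz. Let $\Lambda\succ0$ solve $(A+BF)^{\mathsf T}\Lambda+\Lambda(A+BF)=-I$. Pairing the equality constraint with $\Lambda$ yields

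$$\operatorname{tr}P+\operatorname{tr}(G^{\mathsf T}\Lambda G)=\operatorname{tr}(\Gamma^{\mathsf T}\Lambda\Gamma)+2\operatorname{tr}(\Lambda B\Upsilon).$$

So $P$ and $G$ are bounded. So is $\Psi$, since $\sqrt{\operatorname{tr}\Psi}\le\sqrt{\operatorname{tr}\Omega}+\|F\|\sqrt{\operatorname{tr}P}$. The sublevel sets are therefore compact.

*Upper bound.* Take any feasible point. Since $\Sigma\succeq0$, we have $Z=KP$ and $\Psi\succeq KPK^{\mathsf T}$. With $A_K=A+BEK$, the constraint reads

$$A_KP+PA_K^{\mathsf T}+\Gamma\Gamma^{\mathsf T}=GG^{\mathsf T}.$$

Multiplying by $\Pi$ on both sides gives $\Pi\Gamma\Gamma^{\mathsf T}\Pi=\Pi GG^{\mathsf T}\Pi$. Hence $\Theta$ is a partial isometry with $\Theta\Gamma^{\mathsf T}\Pi=G^{\mathsf T}\Pi$. It follows that $HP=G^{\mathsf T}-\Theta\Gamma^{\mathsf T}$.

In (5), $\dot\zeta=A_c\zeta+B_ce_j$ with $A_c=A_K-GH$ and $B_c=\Gamma-G\Theta$. Expanding,

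$$A_cP+PA_c^{\mathsf T}+B_cB_c^{\mathsf T}=-G(I-\Theta\Theta^{\mathsf T})G^{\mathsf T}\preceq0 .$$

Therefore $\int_0^te^{A_c\tau}B_cB_c^{\mathsf T}e^{A_c^{\mathsf T}\tau}d\tau\preceq P$ for all $t$. The reachable part of $A_c$ is thus Hurwitz, and the covariance of $\zeta$ is at most $P$.

The sum $x=\eta+\zeta$ satisfies $\dot x=Ax+Bu_{\underline j}+\Gamma e_j$, and $u_{\underline j}-Fx=(EK-F)\zeta$. So (11) is at most

$$\operatorname{tr}\big(D(EK-F)P(EK-F)^{\mathsf T}D^{\mathsf T}\big),$$

which is at most the objective of (4). Finally, the other agents' inputs depend on $e_j$ only through $v_j$, so the budget is respected. ∎

## B Proofs of Theorem 2 and Proposition 1

Both proofs use the plant (7).

**Proof of Theorem 2.** We reduce from MAX-CUT. Take a graph with vertices $1,\dots,\nu$, edge set $\mathsf E$, and maximum cut size $\mathsf m$. Let

$$b=12\nu^4,\qquad a_i=b^{2i},\qquad\gamma=b^{-\nu-1},\qquad A_0=-\operatorname{diag}(a_i),\qquad B_0=I.$$

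Give $C_0$ a row $b^i\mathbf e_i^{\mathsf T}$ for each vertex, and a row $\gamma\mathbf e_i^{\mathsf T}-\gamma(a_i+a_l)\mathbf e_l^{\mathsf T}$ for each edge $\{i,l\}$ with $i<l$. Obtain $C_0'$ by splitting each edge row into two rows, one per term. All data have polynomial length.

By (9), the objectives in (8) for $C_0'$ and $C_0$ are, respectively,

$$f_0(g)=\sum_iw_i(1-g_i^2),\qquad f(g)=f_0(g)+2\gamma^2\sum_{\{i,l\}\in\mathsf E}g_ig_l ,$$

where $w_i=(C_0^{\mathsf T}C_0)_{ii}/(2a_i)\in[\frac12,1]$.

The feasible set lies in $[-1,1]^\nu$ and is invariant under sign changes of the entries of $g$. Since $c_{il}\le2/b$ for $i\ne l$, it contains the point with all $g_i^2=(1+2\nu/b)^{-1}$. Comparing with this point, every minimizer of $f_0$ or $f$ satisfies

$$f_0(g)\le2\nu^2/b+4\gamma^2|\mathsf E|\le3\nu^2/b .$$

Hence $1-g_i^2\le6\nu^2/b$ for all $i$. For such $g$, the sum $\sum_{\mathsf E}g_ig_l$ is within $\frac14$ of $\sum_{\mathsf E}\operatorname{sign}(g_i)\operatorname{sign}(g_l)$. The minimum of the latter over all signs is $|\mathsf E|-2\mathsf m$.

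Evaluate $f_0$ at a minimizer of $f$. Then evaluate $f$ at a minimizer of $f_0$ whose signs form a maximum cut. Together these give

$$\big|\min f-\min f_0-2\gamma^2(|\mathsf E|-2\mathsf m)\big|\le\gamma^2/2 .$$

The two optimal costs, each known to within $\gamma^2/4$, therefore determine $\mathsf m$. ∎

**Proof of Proposition 1.** Let $n=\lfloor\log_{64}(1/\delta)\rfloor\ge1$ and $z=(s-1)/(s+1)$. Take

$$a(z)=\begin{bmatrix}I_k&8zI_k&\cdots&(8z)^{n-1}I_k\end{bmatrix},\qquad\mathcal T=\frac{\sqrt2}{s+1}\begin{bmatrix}8a(z)\\I_{nk}\end{bmatrix}.$$

The scalar factor converts $\mathcal H_2$ norms into Hardy space norms on the unit disc. Keeping only the first block row of $\mathcal T$ shows that $\Delta_1(k)\le nk$. Also $\Delta_1(0)=\|\mathcal T\|_2^2\le2k\cdot64^n$. Hence $2\Delta_1(k)+\delta\Delta_1(0)\le4nk$.

Write $R=I-\Xi\mathcal Y=\sum_lR_lz^l$, and let $R_l^{(0)},\dots,R_l^{(n-1)}$ be the block rows of $R_l$. For $i<n$, the coefficient of $z^i$ in $aR$ is $8^i\sum_{l=0}^i8^{-l}R_l^{(i-l)}$. Solve for $R_0^{(i)}$ and use the triangle inequality:

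$$\|R_0\|_F\le\|aR\|_2+\sum_{l\ge1}8^{-l}\|R_l\|_F\le\|aR\|_2+\|R\|_2/\sqrt{63}.$$

Since $\|\mathcal TR\|_2^2=64\|aR\|_2^2+\|R\|_2^2$, Cauchy–Schwarz gives $\|\mathcal TR\|_2^2\ge31\|R_0\|_F^2$. But $I-R_0$ has rank at most $nk/2$, so $\|R_0\|_F^2\ge nk/2$. Therefore $\Delta_1^\Xi\ge15nk$. ∎

## C Proof of Theorem 3

We first construct a causal filter $X$ that nearly reproduces $\mathcal T$ and has small Frobenius norm at every frequency. We then simulate $X$ using the columns of $\Xi$.

Symbols are local to this appendix. We move to the unit disc by $z=(s-1)/(s+1)$. We write $H^2$ and $H^\infty$ for its Hardy spaces, and $\mathbb P_-$ for the projection onto negative Fourier coefficients. Pointwise bounds hold almost everywhere on the circle.

We use three published results.

- **(F1)** [18] If $W$ is a measurable positive definite matrix function with $W$ and $W^{-1}$ bounded, then $W=MM^*$ with $M,M^{-1}\in H^\infty$.
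- **(F2)** [19, Thm. 1.1 and Lem. 2.1] Let $M\in H^\infty$ be matrix valued. Let $\alpha$ bound the Poisson extension of $\|M\|_F^2$ minus $\|M(z)\|_F^2$ throughout the disc. Then $\|\mathbb P_-(\varphi M^*)\|_2^2\le4\mathrm e\,\alpha\|\varphi\|_2^2$ for all scalar $\varphi\in H^2$.
- **(F3)** [20, Prop. 1.1] If $\Lambda_i$ are the left translations by the generators of a free group on its $\ell^2$ space, then for any operators $H_i$,
$$\Big\|\sum H_i\otimes\Lambda_i\Big\|^2\le4\max\Big\{\Big\|\sum H_i^*H_i\Big\|,\ \Big\|\sum H_iH_i^*\Big\|\Big\}.$$

### C.1 A Nehari theorem with two norms

Controlling two norms with one Nehari solution is an idea from [21, 22]. We need a pointwise version, which we obtain with the free-group device of [20].

**Lemma 2.** *Let $f$ be a $p\times p$ function with $\|f\|\le1$. Let $q$ be a positive integer with $\|\mathbb P_-(\varphi f)\|_2^2\le q\|\varphi\|_2^2$ for all scalar $\varphi\in H^2$. Then there is a function $y$ with $f-y\in H^\infty$, $\|y\|^2\le5$ and $\|y\|_F^2\le5q$.*

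*Proof.* For $i\le p$ and $a\le q$, let $H_{ia}$ be the Hankel operator with the $p\times q$ symbol $f_{ia}=f\mathbf e_i\mathbf e_a^{\mathsf T}$. The hypothesis gives $\|\sum H_{ia}^*H_{ia}\|\le q$. If $H_f$ is the Hankel operator of $f$, then $\sum H_{ia}H_{ia}^*=qH_fH_f^*$, which also has norm at most $q$.

Take free generators $g_{ia}$. By (F3), the Hankel operator with symbol $\sum f_{ia}\otimes\Lambda_{ia}$ has norm at most $2\sqrt q$.

Apply the operator-valued Nehari theorem in its usual form, which adds one Fourier coefficient at a time by Parrott's completion [23]. Use bounds $\gamma$ that exceed $2\sqrt q$ and increase strictly to $\sqrt{5q}$. Each new coefficient has the form $-T_1(\gamma^2I-T_2^*T_2)^{-1}T_2^*T_3$, where $T_1,T_2,T_3$ are blocks of known coefficients. It therefore commutes with right translations. We obtain a symbol $Y$ that commutes with right translations, has the prescribed negative coefficients, and satisfies $\|Y\|^2\le5q$.

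Let $y_{ia}$ be the $p\times q$ block of $Y$ in position $(g_{ia},1)$, where $1$ is the group identity. Then $f_{ia}-y_{ia}\in H^\infty$. By invariance, $y_{ia}$ is also the block in position $(1,g_{ia}^{-1})$. These blocks lie in one column of $Y$ and also in one row, so

$$\sum y_{ia}^*y_{ia}\preceq5qI_q,\qquad\sum y_{ia}y_{ia}^*\preceq5qI_p .$$

Put $y=\frac1q\sum y_{ia}\mathbf e_a\mathbf e_i^{\mathsf T}$. Then $f-y\in H^\infty$. By Cauchy–Schwarz, for every vector $u$,

$$\|y\|_F^2\le\frac1q\sum\|y_{ia}\|_F^2\le5q,\qquad\|u^*y\|^2\le\frac1q\sum\|u^*y_{ia}\|^2\le5\|u\|^2.\qquad∎$$

### C.2 The causal filter

Let $\Phi=\mathcal T^*\mathcal T$ on the circle, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put $t=\sum_{i>k}\lambda_i$. We may assume $\mathcal T\ne0$, so that $\Phi\ne0$ almost everywhere.

**Lemma 3.** *There are an absolute constant $c_1$ and a function $X\in H^\infty$ such that, pointwise,*

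$$\|X\|^2\le11,\qquad\|X\|_F^2\le(2/\varepsilon)^{c_1}k\log(1/\delta),\qquad\|\mathcal T(I-X)\|_F^2\le\Big(1+\frac\varepsilon2\Big)t+\frac\delta2\operatorname{tr}\Phi .$$

*Proof.* Define

$$\psi(x)=\log(1+x)-\frac x{1+x}=x^2\int_0^1\frac{u\,du}{(1+ux)^2}.$$

This function increases from $0$ to $\infty$. It satisfies $\psi(x)\le x^2/2$ and $\psi(\sqrt2x)\le2\psi(x)$.

*Step 1: one noise level.* Let $\theta>0$ be a measurable function and $\alpha$ a positive integer such that $\sum_i\psi(\lambda_i/\theta)\le\alpha$ pointwise. Then $\Phi/\theta$ is bounded. By (F1), write $MM^*=(I+\Phi/\theta)^{-1}$. On the circle, $\|M\|\le1$ and

$$\|M\|_F^2-p-\log|\det M|^2=\sum_i\psi(\lambda_i/\theta)\le\alpha .$$

Inside the disc, $\|M\|_F^2\ge p+\log|\det M|^2$, and the right side is bounded and harmonic. So (F2) applies with this $\alpha$. Since $4\mathrm e<11$, Lemma 2 applies to $f=M^*$ with $q=11\alpha$.

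With the resulting $y$, define

$$X=I-M(M^*-y)=I-MM^*+My .$$

The first expression shows that $X\in H^\infty$. The second gives $\|X\|^2\le(1+\sqrt5)^2\le11$. Moreover,

$$\begin{bmatrix}\theta^{-1/2}\mathcal T(I-X)\\-X\end{bmatrix}=\begin{bmatrix}\theta^{-1/2}\mathcal TMM^*\\MM^*-I\end{bmatrix}-\begin{bmatrix}\theta^{-1/2}\mathcal TM\\M\end{bmatrix}y .$$

The matrix multiplying $y$ is an isometry, and its range is orthogonal to the columns of the first term. Therefore

$$\theta^{-1}\|\mathcal T(I-X)\|_F^2+\|X\|_F^2=\sum_i\frac{\lambda_i}{\theta+\lambda_i}+\|y\|_F^2\le k+\sum_{i>k}\frac{\lambda_i}{\theta+\lambda_i}+55\alpha.\tag{13}$$

*Step 2: a sequence of noise levels.* Let $\varepsilon'=\varepsilon/224$ and $\delta'=\delta/112$. For $l=1,\dots,n$, with $n$ chosen below, let $\alpha_l=2^{l+1}k\lceil\log(1/\delta')\rceil$. At each frequency, let $\vartheta_l$ solve $\sum_i\psi(\lambda_i/\vartheta_l)=\alpha_l$, and set

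$$\theta_l=\max\big\{\vartheta_l,\ (\varepsilon't+\delta'\operatorname{tr}\Phi)/\alpha_l\big\}.$$

Because $\psi(\sqrt2x)\le2\psi(x)$, we have $\theta_{l+1}\le\theta_l/\sqrt2$. Step 1 applied to $(\theta_l,\alpha_l)$ gives a filter $X_l$. By (13),

$$\|X_l\|_F^2\le(56+1/\varepsilon')\,\alpha_n.\tag{14}$$

Put $x_{il}=\lambda_i/\theta_l$. Since $\theta_l\ge\delta'\operatorname{tr}\Phi/\alpha_l$, concavity of the logarithm gives

$$\sum_{i\le k}\psi(x_{il})\le k\log\Big(1+\frac{\alpha_l}{k\delta'}\Big)\le\frac{\alpha_l}2 .$$

The last inequality holds because $\alpha_l/k\ge\max\{16,\,4\log(1/\delta')\}$. If $\theta_l=\vartheta_l$, it follows that $\alpha_l\le2\sum_{i>k}\psi(x_{il})$. Whichever term attains the maximum defining $\theta_l$, we thus have

$$\alpha_l\theta_l\le\varepsilon't+\delta'\operatorname{tr}\Phi+2\theta_l\sum_{i>k}\psi(x_{il}).$$

Substitute this into (13), use $k\le\alpha_l$, and omit zero eigenvalues:

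$$\|\mathcal T(I-X_l)\|_F^2\le\frac\varepsilon4t+\frac\delta2\operatorname{tr}\Phi+\sum_{i>k}\lambda_i\,\chi(x_{il}),\qquad\chi(x)=\frac1{1+x}+112\,\frac{\psi(x)}x.\tag{15}$$

*Step 3: averaging.* We have $\chi(x)\le1+56x$, and $\chi\le\frac12$ on $[x_0,\infty)$ for some absolute constant $x_0\ge1$. Let $b=300x_0$ and $\rho=1-1/(2b)$.

Fix $i$ and a frequency. Let $l_0$ be the first $l$ with $x_{il}\ge x_0$, or $n+1$ if there is none. For $l<l_0$ we have $x_{il}\le x_0\,2^{-(l_0-1-l)/2}$. Since $\rho\ge0.9$, summing geometric series gives

$$\sum_{l=1}^n\rho^l\big(\chi(x_{il})-1\big)\le b\rho^{l_0}-\frac12\cdot\frac{\rho^{l_0}-\rho^{n+1}}{1-\rho}=b\rho^{n+1}.$$

So the mean of $\chi(x_{il})$, with weights proportional to $\rho^l$, is at most $1+b\rho^n$. Choose $n=O(\log(2/\varepsilon))$ such that $b\rho^n\le\varepsilon/4$. Let $X$ be the mean of the $X_l$ with the same weights. The three claims follow from Step 1, (14), (15) and convexity. ∎

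### C.3 Simulating the filter with constant random vectors

Let $\xi_1,\dots,\xi_r$ be the columns of $\Xi$, and put $W_a=\xi_a\xi_a^{\mathsf T}-I$. Let $U_j$ be the average of $W_{a_1}X\cdots W_{a_j}X$ over all tuples of $j$ distinct indices, with $U_0=I$.

**Lemma 4.** *Fix complex matrices $V,V'$ and $X$, with $\|X\|_F^2\le h$ and $\|X\|^2\le o$. For $j\ne j'$, the matrices $VU_j$ and $V'U_{j'}$ are orthogonal in mean square, and*

$$\mathbb E\|VU_j\|_F^2\le\|V\|_F^2\prod_{i=1}^j\frac{h+2io}{r-i+1}.$$

*Proof.* The $W_a$ are independent and centered, so products over different index sets are orthogonal. This proves the first claim. It also gives

$$r(r-1)\cdots(r-j+1)\,\mathbb E\|VU_j\|_F^2=\sum_{\pi}\mathbb E\operatorname{tr}\big[(VW_{\pi(1)}X\cdots W_{\pi(j)}X)^*\,VW_1X\cdots W_jX\big],$$

where $\pi$ ranges over the permutations of $1,\dots,j$.

Expand in entries, and label the successive matrix indices of $VW_1X\cdots W_jX$ by $0,1,\dots,2j+1$. Its factors $V,X,\dots,X$ sit on the pairs $\{0,1\},\{2,3\},\dots,\{2j,2j+1\}$. Call this perfect matching $\mathsf M_0$.

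For Gaussian vectors, $\mathbb E\,(W_a)_{uv}(W_a)_{u'v'}=I_{uu'}I_{vv'}+I_{uv'}I_{vu'}$. Taking expectations therefore identifies the two indices of each $W_a$ in the conjugated product with those of the same $W_a$ in the other product, in either order. The factors $\bar V,\bar X,\dots,\bar X$ then form a second perfect matching $\mathsf M_1$ of the same labels.

Different choices of $\pi$ and of the orders give different matchings. Indeed, the choices are recovered by starting at $0$ and alternately following $\mathsf M_1$ and the pairs $\{2a-1,2a\}$.

The sum over indices factors into one trace for each cycle of $\mathsf M_0\cup\mathsf M_1$. Bound each trace using the Frobenius norm on two factors and the operator norm on the rest. On the cycle through $0$, choose $V$ and $\bar V$ as those two factors. A matching with $\ell$ cycles then contributes at most $\|V\|_F^2\,h^{\ell-1}o^{j+1-\ell}$.

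Finally, summed over all perfect matchings $\mathsf M_1$,

$$\sum x^\ell=x(x+2)\cdots(x+2j).$$

This follows by induction, since the partner of a given label either closes a cycle or merges two pairs of $\mathsf M_0$. Setting $x=h/o$ completes the proof. ∎

**Proof of Theorem 3.** Take $X$ from Lemma 3, and let $h$ be its bound on $\|X\|_F^2$. Let $J=\lceil\log(3/\delta)\rceil$. For distinct indices $a_1,\dots,a_J$, define

$$R_0=I,\qquad R_j=(I-X)-R_{j-1}W_{a_j}X .$$

Then

$$I-R_j=(I-R_{j-1})(I-\xi_{a_j}\xi_{a_j}^{\mathsf T})X+\xi_{a_j}\xi_{a_j}^{\mathsf T}X .$$

By induction, $I-R_j$ is $\Xi$ times a function in $H^\infty$. Unroll the recursion and average $R_J$ over all tuples. This produces $Y\in H^\infty$ with

$$I-\Xi Y=\sum_{j<J}(-1)^j(I-X)U_j+(-1)^JU_J .$$

If $c$ is large enough, the hypothesis on $r$ gives $r\ge J$ and $(h+22J)/(r-J+1)\le\varepsilon/4$. Apply Lemma 4 at each frequency, with $o=11$:

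$$\mathbb E\|\mathcal T(I-\Xi Y)\|_F^2\le\frac{(1+\varepsilon/2)\,t+(\delta/2)\operatorname{tr}\Phi}{1-\varepsilon/4}+4^{-J}\operatorname{tr}\Phi\le(1+\varepsilon)\,t+\delta\operatorname{tr}\Phi .$$

Integrating against $d\omega/2\pi$ gives the desired bound for $Y$.

It remains to make $Y$ real and rational. Since $\mathcal T$ and $\Xi$ are real, replacing the Taylor coefficients of $Y$ by their real parts does not increase the integrated error. The Fejér means of $Y$, multiplied by $(1+s/n)^{-1}$, then lie in $\mathcal{RH}_2$. They converge to $Y$ boundedly and almost everywhere as $n\to\infty$. Dominated convergence completes the proof. ∎
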